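# Sharp penalties for the continuous characterization of the maximum-edge biclique problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The maximum-edge biclique problem asks for a complete subgraph with as many edges as possible in an $m$-by-$n$ bipartite graph. Gillis and Glineur turned it into a nonnegative rank-one approximation problem by replacing the zeros of the biadjacency matrix with $-d$, where $d\ge\max(m,n)$. Emine and Ghaddar recently showed that spurious minima disappear once $d$ reaches the square root of the optimal value. In this paper, we give each non-edge $(i,j)$ its own penalty, and determine exactly which positive penalties work for a graph and all its induced subgraphs. Let $G_{ij}$ be the subgraph induced by the neighbors of $i$ and of $j$. We show that (1) all nontrivial local minima are maximal bicliques, and the global minima are the maximum bicliques, if and only if each penalty exceeds the largest $k$ with $K_{k,k}\subseteq G_{ij}$, and (2) the nontrivial local minima are precisely the maximal bicliques if and only if each penalty exceeds the maximum degree of $G_{ij}$. The first threshold is always below the known ones. On dense random graphs it is logarithmic in $n$, instead of at least of order $\sqrt n$, and it is asymptotically exact for the graph itself. We also show that penalties of the same order make every nontrivial stationary point round to a biclique, and that any feasible point can be converted in polynomial time into a biclique that is at least as good. Finally, we derive a localized Motzkin–Straus inequality for bicliques.

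**Keywords** Maximum-edge biclique problem · Nonnegative rank-one approximation · Exact penalty · Motzkin–Straus formalism

## 1 Introduction

A large all-ones submatrix of a binary matrix reveals two groups of objects that interact fully, such as documents sharing a vocabulary or genes active under the same conditions. In graph terms it is a *biclique*, and finding one with the most edges is NP-hard [11].

Gillis and Glineur [6] made this problem accessible to nonlinear optimization. They replace each zero of the matrix by a negative number $-d$ and look for the closest nonnegative rank-one matrix. For large $d$, the local and global minima are the maximal and maximum bicliques.

Large penalties have a cost, however. The algorithm of [6] tends to collapse to zero when started with a large $d$, and the local method tested in [4] finds optimal bicliques more often with a smaller one. It is therefore natural to ask how small the penalties can be.

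### 1.1 Outline of the paper

Section 2 recalls the formulation and the known thresholds. In Sect. 3, we attach two integers $\eta_{ij}\le\zeta_{ij}$ to each non-edge $(i,j)$. They depend only on the edges between the neighborhoods of $i$ and $j$. With a penalty $d_{ij}>0$ on each non-edge, and ignoring the zero solution, we prove the following.

- If $d_{ij}>\eta_{ij}$ for all non-edges, the local minima form an explicit family of maximal bicliques, and the global minima are the maximum bicliques (Theorems 1 and 2).
- This condition is also necessary if either conclusion is to hold in all induced subgraphs (Theorem 3). In the same sense, $d_{ij}>\zeta_{ij}$ is necessary and sufficient for the local minima to be exactly the maximal bicliques (Theorem 4).
- If $1+d_{ij}\ge\frac83(1+\eta_{ij})$, every stationary point rounds to a biclique (Theorem 5).

Section 4 gives an algorithm that turns any feasible point into a biclique without loss, and determines the threshold of random graphs. Section 5 relates these results to the Motzkin–Straus formalism.

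### 1.2 Notation

Throughout, $G=(V_1\cup V_2,E)$ is a bipartite graph with at least one edge. The $m$ vertices of $V_1$ are called rows and the $n$ vertices of $V_2$ columns. A *non-edge* is a pair in $(V_1\times V_2)\setminus E$, and $N(i)$ is the neighborhood of a vertex $i$. For $K\subseteq V_1$ and $L\subseteq V_2$, we write $G[K,L]$ for the induced subgraph and $M(K,L)$ for the corresponding submatrix of a matrix $M$. The graph $K_{k+1,k+1}$ with one edge removed is denoted $H_k$.

The indicator vector of a set $P$ is $\mathbf 1_P$, and $x[P]=\sum_{i\in P}x_i$. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_2$ are the Frobenius and spectral norms. Inequalities between vectors are entrywise.

## 2 Maximum-edge biclique problem

A biclique is a pair $(P,Q)$ of nonempty sets with $P\times Q\subseteq E$. We identify it with the matrix $\mathbf 1_P\mathbf 1_Q^T$. It is *maximal* if no vertex can be added to it, and *maximum* if $|P||Q|$ takes its largest possible value, denoted $|E^*|$.

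Given a family $D=(d_{ij})$ of nonnegative penalties indexed by the non-edges, consider

$$\min_{u\ge0,\ v\ge0}\ \|M-uv^T\|_F^2,\qquad M_{ij}=\begin{cases}1&\text{if }(i,j)\in E,\\-d_{ij}&\text{otherwise.}\end{cases}\tag{R1N$_D(G)$}$$

A pair $(u,v)$ is *nontrivial* if $uv^T\neq0$. When all penalties equal one number $d$, we call them *uniform* and write $d$ in place of $D$.

For uniform penalties, Gillis and Glineur [6, Theorems 1 and 2] proved that, if $d\ge\max(m,n)$, the nontrivial local minima are the maximal bicliques and the global minima are the maximum bicliques. They noted that $d>\max(m,n)-1$ is enough for every maximal biclique to be a local minimum [6, Remark 1], and that $d\ge\sqrt{|E|}$ excludes all other nontrivial local minima [6, Lemma 3]. They also proved that stationary points round to bicliques when $d\ge2\max(m,n)\sqrt{|E|}$ [6, Corollary 2]. Belachew and Gillis [1] developed a parallel theory for cliques.

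The closest work to ours is that of Emine and Ghaddar [4, Theorem 3.3 and Proposition 3.5]. In our notation, they show that if $d\ge\sqrt{|E^*|}$, then every nontrivial local minimum is a maximal biclique and the global minima are the maximum bicliques. Their proof applies a second-order condition at one non-edge. They also show that $K_{k+1,k}$ minus an edge requires $d\ge\sqrt{|E^*|}-1$ [4, Proposition 3.4]. A substantially better threshold must therefore depend on something other than $|E^*|$.

## 3 Characterization of the exact penalties

For a non-edge $(i,j)$, let $G_{ij}=G[N(j),N(i)]$. Its edges are the middle edges of the paths of length three from $i$ to $j$. Define

$$\eta_{ij}=\max\{k\ge0: G_{ij}\text{ contains }K_{k,k}\},\qquad \zeta_{ij}=\text{maximum degree of }G_{ij}.$$

Both are zero when $G_{ij}$ has no edge. Equivalently, $\eta_{ij}$ is the largest $k$ for which $(i,j)$ is the missing edge of an induced $H_k$. We have $\eta_{ij}\le\zeta_{ij}$, and neither number increases when vertices are deleted. Let $\eta(G)$ and $\zeta(G)$ be their maxima over all non-edges, or zero if $G$ is complete.

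The idea of the proof is to compare a stationary point with a largest biclique *inside its own support*. A vertex outside this biclique cannot have too many neighbors in it, since the biclique could then be improved. At the same time, the neighbors it does have force $\eta_{ij}$ to be large on its non-edges to the biclique. Together, these facts show that the penalties of every outside vertex outweigh its edges, which makes the biclique at least as good as the stationary point.

As an illustration, take the example of [6, Eq. (3)], with biadjacency matrix

$$\begin{pmatrix}1&0&1\\0&1&1\\1&1&1\end{pmatrix}.$$

Both non-edges have $\eta_{ij}=1$ and $\zeta_{ij}=2$. The main theorem of [6] applies for $d\ge3$, and that of [4] for $d\ge2$. Theorem 1 below lists the nontrivial local minima for every $d>1$. They are the two maximum bicliques when $1<d\le2$, and all four maximal bicliques when $d>2$.

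### 3.1 Additional definitions and notations

Solving $\mathrm{R1N}_D(G)$ amounts to maximizing the *gain*

$$f(u,v)=\|M\|_F^2-\|M-uv^T\|_F^2=2u^TMv-\|u\|_2^2\|v\|_2^2 .$$

The gain of a biclique is its number of edges. A nontrivial pair is stationary if and only if

$$u=\max\left(0,\frac{Mv}{\|v\|_2^2}\right),\qquad v=\max\left(0,\frac{M^Tu}{\|u\|_2^2}\right).\tag{1}$$

In that case,

$$f(u,v)=u^TMv=\|u\|_2^2\|v\|_2^2>0,\tag{2}$$

so there is an edge between the supports of $u$ and $v$. Stationarity and local minimality are unaffected by the scaling $(u,v)\mapsto(\lambda u,v/\lambda)$ with $\lambda>0$.

Following [6], we use two triples of sets.

- $\mathcal S_D(G)\supseteq\mathcal L_D(G)\supseteq\mathcal G_D(G)$ contain the matrices $uv^T$ given by the nontrivial stationary points, local minima and global minima, respectively.
- $F(G)\supseteq B(G)\supseteq H(G)$ contain the bicliques, the maximal bicliques and the maximum bicliques, respectively.

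We need two further notions. First, $B_D(G)$ is the set of bicliques $(P,Q)$ such that

$$(M\mathbf 1_Q)_i<0\ \text{ for all rows } i\notin P,\qquad (M^T\mathbf 1_P)_j<0\ \text{ for all columns } j\notin Q.\tag{3}$$

A vertex that could be added to $(P,Q)$ would violate (3), so $B_D(G)\subseteq B(G)$.

Second, a biclique $(P,Q)$ is *stable* if adding one vertex and deleting its non-neighbors never increases the number of edges. That is,

$$(|P|+1)\,|N(i)\cap Q|\le|P||Q|,\qquad (|Q|+1)\,|N(j)\cap P|\le|P||Q|\tag{4}$$

for all rows $i\notin P$ and columns $j\notin Q$. Every maximum biclique is stable.

### 3.2 Key lemmas

We begin with a standard fact about the unconstrained problem. Its first part is in [6, Lemma 1], and its second is the Eckart–Young theorem [7].

**Lemma 1** *For any real matrix $R$, every local minimum of $\|R-uv^T\|_F^2$ over unconstrained $u,v$ is global. The minimum value is $\|R\|_F^2-\|R\|_2^2$.*

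The next lemma transfers this to $\mathrm{R1N}_D(G)$. Part (a) is the restriction argument of [6, Lemma 3].

**Lemma 2** *Let $u,v\ge0$ have nonempty supports $K$ and $L$.*

(a) *If $(u,v)$ is a local minimum, then $f(u,v)=\|M(K,L)\|_2^2$.*

(b) *Suppose that $f(u,v)=\|M(K,L)\|_2^2$, that $(Mv)_i<0$ for all $i\notin K$, and that $(M^Tu)_j<0$ for all $j\notin L$. Then $(u,v)$ is a local minimum.*

*Proof* (a) The restrictions of $u$ and $v$ to $K$ and $L$ are positive. They therefore form an unconstrained local minimum for $M(K,L)$, and Lemma 1 applies.

(b) Let $(x,y)\ge0$ be close to $(u,v)$. Obtain $x'$ and $y'$ by setting the entries outside $K$ and $L$ to zero. By continuity, $(My)_i<0$ for $i\notin K$ and $(M^Tx')_j<0$ for $j\notin L$. Hence $x^TMy\le x'^TMy\le x'^TMy'$. Since the norms have not increased,

$$f(x,y)\le f(x',y')\le\|M(K,L)\|_2^2=f(u,v).\qquad\square$$

We will use the following observation several times. Let $(P,Q)$ be a biclique, let the row $i\notin P$ have $r$ neighbors in $Q$, and let $j\in Q\setminus N(i)$. Then $P\times(N(i)\cap Q)$ consists of edges of $G_{ij}$, so

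$$\eta_{ij}\ge\min(|P|,r)\qquad\text{and}\qquad\zeta_{ij}\ge r.\tag{5}$$

**Lemma 3** *Suppose that $d_{ij}\ge\eta_{ij}$ for all non-edges, and let $(P,Q)$ be a stable biclique of an induced subgraph $G[K,L]$. Then*

$$(M\mathbf 1_Q)_i\le0\ \text{ for } i\in K\setminus P,\qquad (M^T\mathbf 1_P)_j\le0\ \text{ for } j\in L\setminus Q.$$

*These inequalities are strict if $d_{ij}>\eta_{ij}$ for all non-edges.*

*Proof* Let $p=|P|$ and $q=|Q|$, and let $i\in K\setminus P$ have $r$ neighbors in $Q$. Stability gives $(p+1)r\le pq$. Thus $q-r\ge1$ and $r\le p(q-r)$, which together imply

$$r\le(q-r)\min(p,r).$$

By (5),

$$(M\mathbf 1_Q)_i=r-\sum_{j\in Q\setminus N(i)}d_{ij}\le r-(q-r)\min(p,r)\le0 .$$

The sum has at least one term, so the first inequality is strict when $d_{ij}>\eta_{ij}$. The argument for columns is symmetric. □

We also have $(M\mathbf 1_Q)_i=|Q|$ on $P$ and $(M^T\mathbf 1_P)_j=|P|$ on $Q$. In the setting of Lemma 3, all $x,y\ge0$ supported within $K$ and $L$ therefore satisfy

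$$x^TM\mathbf 1_Q\le|Q|\,x[P],\qquad \mathbf 1_P^TMy\le|P|\,y[Q].\tag{6}$$

**Lemma 4** *Suppose that $d_{ij}>\eta_{ij}$ for all non-edges. Let $(u,v)$ be a nontrivial stationary point with supports $K$ and $L$, and let $(P,Q)$ be a stable biclique of $G[K,L]$. If $(P,Q)\ne(K,L)$, then $f(u,v)<|P||Q|$.*

*Proof* Summing (1) over $Q$ and over $P$, and applying (6), we get

$$\|u\|_2^2\,v[Q]=u^TM\mathbf 1_Q\le|Q|\,u[P],\qquad \|v\|_2^2\,u[P]=\mathbf 1_P^TMv\le|P|\,v[Q].$$

By Lemma 3, the first inequality is strict if $P\neq K$, and the second if $Q\ne L$. Multiplying them and dividing by $u[P]\,v[Q]>0$ gives $\|u\|_2^2\|v\|_2^2<|P||Q|$. The claim follows from (2). □

The last lemma describes the obstruction at smaller penalties. Graphs with a single non-edge also serve as examples in [6, Remark 1] and [4, Proposition 3.4].

**Lemma 5** *Let $G=H_k$ with $k\ge1$, with its non-edge in position $(1,1)$, and let $0<d\le k$. There exist $\xi\in(0,1)$ and a positive multiple $u$ of $(\xi,1,\dots,1)^T$ such that*

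$$f(u,u)=\|M\|_2^2=k(k+1)+(k-d)\xi .$$

*In particular, $uu^T$ is a global minimum and is not a biclique.*

*Proof* The matrix $M$ is symmetric of rank two. It maps $(\xi,1,\dots,1)^T$ to $(k-d\xi,k+\xi,\dots,k+\xi)^T$. The equation $k-d\xi=\xi(k+\xi)$ has a root $\xi\in(0,1)$, which yields an eigenvector with eigenvalue $\lambda=k+\xi$.

The trace of $M$ is $k-d$, so the other nonzero eigenvalue is $-(d+\xi)$. As $d\le k$, we have $\|M\|_2=\lambda$. Scale the eigenvector $u$ so that $\|u\|_2^2=\lambda$. Then

$$f(u,u)=\lambda^2=k^2+k\xi+\xi(k+\xi)=k(k+1)+(k-d)\xi.$$

This is optimal by Lemma 1, and $uu^T$ is positive on the non-edge. □

### 3.3 Local and global optima of $\mathrm{R1N}_D(G)$

We can now identify the local minima.

**Theorem 1** *If $d_{ij}>\eta_{ij}$ for every non-edge, then $\mathcal L_D(G)=B_D(G)$. In particular, every nontrivial local minimum is a maximal biclique, and every stable biclique is a local minimum.*

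*Proof* Lemma 2(b) gives $B_D(G)\subseteq\mathcal L_D(G)$, and stable bicliques belong to $B_D(G)$ by Lemma 3.

Conversely, let $(u,v)$ be a nontrivial local minimum with supports $K$ and $L$. Let $(P,Q)$ be a maximum biclique of $G[K,L]$, and put $p=|P|$ and $q=|Q|$. By Lemma 2(a),

$$f(u,v)=\|M(K,L)\|_2^2\ge\|M(P,Q)\|_2^2=pq .$$

Lemma 4 then forces $(K,L)=(P,Q)$. An all-ones matrix is its own unique best rank-one approximation, so after scaling we have $(u,v)=(\mathbf 1_P,\mathbf 1_Q)$.

By (1), the inequalities (3) hold in their weak form. It remains to exclude equality. By symmetry, suppose that $(M\mathbf 1_Q)_i=0$ for a row $i\notin P$. Set $Z=Q\setminus N(i)$ and $r=q-|Z|$. Then $r=\sum_{j\in Z}d_{ij}$, and $Z\ne\emptyset$ because $q>0$. For $j\in Z$, (5) gives

$$\min(p,r)\le\eta_{ij}<d_{ij}\le r,$$

and therefore $d_{ij}>p$.

Define $w$ by $w_j=M_{ij}$ for $j\in Q$ and $w_j=0$ otherwise. Then $w^T\mathbf 1_Q=0$ and

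$$\|w\|_2^2=r+\sum_{j\in Z}d_{ij}^2=\sum_{j\in Z}d_{ij}(1+d_{ij})>p(|Z|+r)=pq .$$

For small $\epsilon>0$, the vectors

$$x=\mathbf 1_P+\epsilon\mathbf 1_{\{i\}},\qquad y=\frac{p\mathbf 1_Q+\epsilon w}{p+\epsilon^2}$$

are nonnegative, and they tend to $u$ and $v$ as $\epsilon\to0$. Their gain is

$$f(x,y)=\frac{p^2q+\epsilon^2\|w\|_2^2}{p+\epsilon^2}>pq=f(u,v),$$

which contradicts local minimality. □

**Theorem 2** *If $d_{ij}>\eta_{ij}$ for every non-edge, then $\mathcal G_D(G)=H(G)$.*

*Proof* The nonnegative matrices of rank at most one form a closed set, so a global minimum exists. Every global minimum is nontrivial, because a single edge has gain one. By Theorem 1 it is a biclique. Since the gain of a biclique is its number of edges, the result follows. □

The hypothesis of these theorems passes to induced subgraphs, when these keep the penalties of $G$. Among conditions on positive penalties with this property, it is the weakest possible.

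**Theorem 3** *For positive penalties $D$, the following are equivalent.*

1. *$d_{ij}>\eta_{ij}$ for every non-edge of $G$.*
2. *$\mathcal L_D(G')\subseteq B(G')$ for every induced subgraph $G'$ with an edge.*
3. *$\mathcal G_D(G')=H(G')$ for every induced subgraph $G'$ with an edge.*

*Proof* Statement 1 implies the other two by Theorems 1 and 2. If it fails, some non-edge has $0<d_{ij}\le k=\eta_{ij}$. It is then the missing edge of an induced $H_k$ with $k\ge1$. By Lemma 5, this subgraph has a global minimum that is not a biclique. Statements 2 and 3 therefore both fail. □

The full correspondence of [6, Theorem 1] also asks that every maximal biclique be a local minimum. Its threshold is $\zeta_{ij}$.

**Theorem 4** *For positive penalties $D$, we have $\mathcal L_D(G')=B(G')$ for every induced subgraph $G'$ with an edge if and only if $d_{ij}>\zeta_{ij}$ for every non-edge of $G$.*

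*Proof* Suppose that $d_{ij}>\zeta_{ij}$ for all non-edges. This condition passes to induced subgraphs, so it suffices to treat $G$. By Theorem 1, we only need to show $B(G)\subseteq B_D(G)$. Let $(P,Q)$ be maximal, and let the row $i\notin P$ have $r$ neighbors in $Q$. It has a non-neighbor $j\in Q$, and (5) gives $(M\mathbf 1_Q)_i\le r-d_{ij}<0$. Columns are handled in the same way.

For the converse, assume that $\mathcal L_D(G')=B(G')$ for all $G'$. By Theorem 3, Theorem 1 applies to every $G'$. Suppose that $0<d_{ij}\le k=\zeta_{ij}$ for some non-edge. By symmetry, we may assume that a row $i'$ has degree $k$ in $G_{ij}$. Let $Q$ consist of $j$ and the $k$ common neighbors of $i$ and $i'$, and let $G'=G[\{i,i'\},Q]$. The biclique $(\{i'\},Q)$ is maximal in $G'$, but $(M\mathbf 1_Q)_i=k-d_{ij}\ge0$. By Theorem 1 it is not a local minimum, a contradiction. □

For uniform penalties, we obtain the following simple conditions. Recall that the *degeneracy* of a graph is the largest minimum degree of any of its subgraphs.

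**Corollary 1** *We have $\mathcal L_d(G)\subseteq B(G)$ and $\mathcal G_d(G)=H(G)$ whenever $d>\eta(G)$. This holds in particular if $d$ exceeds any one of the following:*

- *the largest $k$ such that $G$ contains $K_{k,k}$;*
- *the degeneracy of $G$;*
- *$\min(m,n)-1$;*
- *the largest integer $k$ with $k(k+1)\le|E^*|$.*

*Moreover, $\mathcal L_d(G)=B(G)$ whenever $d>\zeta(G)$.*

*Proof* For $k\ge1$, each of the four quantities equals $k$ for $H_k$, and is at least $k$ for any graph containing $H_k$. Each is therefore at least $\eta(G)$. Now apply Theorems 1, 2 and 4. □

**Remark 1** (*Tightness and comparison*) By Lemma 5, "exceeds" cannot be replaced by "is at least" for any of the four quantities. Since $\eta(G)<\sqrt{|E^*|}$ and $\zeta(G)\le\max(m,n)-1$, Corollary 1 contains the threshold of [4] as well as Theorems 1 and 2 of [6].

The improvement is unbounded. Planar graphs contain no $K_{3,3}$, so any $d>2$ excludes spurious minima, however large $|E^*|$ is. Graphs without 4-cycles have $\zeta(G)\le1$, so any $d>1$ gives the full correspondence.

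### 3.4 Stationary points of $\mathrm{R1N}_D(G)$

Stationary points that are not bicliques can exist for arbitrarily large penalties [6, Example 1]. As in [6], let $\Phi$ round the entries of a matrix that exceed $\frac12$ to one, and all other entries to zero. We show that $\Phi$ produces bicliques as soon as the penalties are a constant multiple of $1+\eta_{ij}$.

**Theorem 5** *Let $c\ge\frac83$, and suppose that $1+d_{ij}\ge c(1+\eta_{ij})$ for every non-edge. Then every $W\in\mathcal S_D(G)$ satisfies*

$$\Phi(W)\in F(G)\qquad\text{and}\qquad\|W-\Phi(W)\|_F\le\frac2{\sqrt c}\,\|W\|_F .$$

*Proof* See Appendix A. □

For uniform penalties, the requirement $d\ge2\max(m,n)\sqrt{|E|}$ of [6, Corollary 2] thus becomes

$$d\ge\frac{8\eta(G)+5}{3}.\tag{7}$$

The relative error bound does not depend on the size of the graph. We do not know the best constant in place of $\frac83$, but the next example shows that it is at least $2$.

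**Example 1** Let $G$ be $K_{2k+1,2k+1}$ with the edges $(i,i)$, $2\le i\le2k+1$, removed. Each $G_{ij}$ is $K_{2k,2k}$ minus a matching of size $2k-1$, so $\eta_{ij}=k$. Take $0<d<2k$, and choose $\xi\in(0,1)$ with

$$(1+d)\xi=(1+2k\xi)(1-\xi).$$

Then $w=(1,\xi,\dots,\xi)^T$ satisfies $Mw=(1+2k\xi)w$, so $W=(1+2k\xi)ww^T/\|w\|_2^2$ is stationary. The smallest entry in its first row and first column is $(\xi+2k\xi^2)/(1+2k\xi^2)$. This exceeds $\frac12$, because

$$2k\xi^2+2\xi-1=(2k-d)\xi>0.$$

The first row and column of $\Phi(W)$ thus consist of ones. Since $G$ is not complete, $\Phi(W)$ is not a biclique. For any fixed $0<c<2$ and large $k$, this applies to $d=c(k+1)-1$.

## 4 Biclique finding algorithm

A numerical method usually stops before reaching an exact stationary point. In this section, we show that any feasible point can be replaced by a biclique whose objective value is at least as good. We then discuss the choice of penalties.

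### 4.1 Rounding without loss

A stable biclique can be found by local search. Start from an edge. While some vertex violates (4), add it and delete its non-neighbors. Each step increases the number of edges, so there are fewer than $|E^*|$ steps, each taking $\mathcal O(|E|+m+n)$ operations.

Algorithm 1 repeatedly subtracts such a biclique from the current point. Its analysis uses a classical device from the theory of copositive matrices [3,5]: if $C$ is symmetric and $Cz\ge0$, then moving in direction $-z$ within the nonnegative orthant cannot increase the quadratic form of $C$. Lemma 3 supplies the vectors $z$.

> **Algorithm 1** Rounding a feasible point of $\mathrm{R1N}_D(G)$
>
> **Require:** The graph $G$ and vectors $u,v\ge0$.
>
> 1. Set $x\leftarrow u$ and $y\leftarrow\|u\|_2^2\,v$. Record any edge of $G$ as a biclique.
> 2. **While** the subgraph induced by the supports of $x$ and $y$ has an edge:
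>    - compute and record a stable biclique $(P,Q)$ of this subgraph;
>    - set $\theta\leftarrow\min\big(\min_{i\in P}x_i,\ \min_{j\in Q}y_j/|P|\big)$;
>    - set $x\leftarrow x-\theta\mathbf 1_P$ and $y\leftarrow y-\theta|P|\mathbf 1_Q$.
> 3. **Return** a maximal biclique of $G$ containing the largest recorded biclique.

**Theorem 6** *Algorithm 1 stops after at most $m+n$ iterations and runs in polynomial time on rational input. If $d_{ij}\ge\eta_{ij}$ for every non-edge, the biclique it returns has at least $f(u,v)$ edges.*

*Proof* Each iteration keeps $x$ and $y$ nonnegative and sets at least one more entry to zero. The entries never increase, and a common denominator for them is multiplied by at most $m$ per iteration. This proves the first statement.

Let $\gamma$ be the number of edges of the output. We may assume $u\ne0$, as otherwise $f(u,v)=0$. Define

$$\psi(x,y)=\gamma\|x\|_2^2+\|y\|_2^2-2x^TMy .$$

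Initially, $\psi=\|u\|_2^2\,(\gamma-f(u,v))$. At termination no edge joins the supports, so $x^TMy\le0$ and $\psi\ge0$. It is therefore enough to show that $\psi$ never increases.

Consider an iteration from $(x,y)$ to $(x',y')$. Put $\bar x=x+x'$, $\bar y=y+y'$, $p=|P|$ and $q=|Q|$. The vectors $\bar x,\bar y$ are nonnegative and have the same supports as $x,y$. By (6),

$$\begin{aligned}\psi(x,y)-\psi(x',y')&=\theta\left(\gamma\,\bar x[P]+p\,\bar y[Q]-\mathbf 1_P^TM\bar y-p\,\bar x^TM\mathbf 1_Q\right)\\&\ge\theta(\gamma-pq)\,\bar x[P]\ \ge\ 0.\qquad\square\end{aligned}$$

Any approximation guarantee for the gain thus carries over, with the same ratio, to the maximum-edge biclique problem.

### 4.2 Parameters

Computing $\eta_{ij}$ is itself a balanced biclique problem, but all our sufficient conditions remain valid with upper bounds in its place. The degeneracy of $G$ is one such bound, and it is computable in linear time. For individual penalties, one can use the degeneracy of $G_{ij}$. The numbers $\zeta_{ij}$ only require counting common neighbors. Algorithm 1 uses none of these values.

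The block-coordinate method of [6, Algorithm 1] raises $d$ until it reaches $2\max(m,n)\sqrt{|E|}$. This value is chosen so that stationary points round to bicliques. By Theorem 5, any value satisfying (7) serves the same purpose.

### 4.3 Random graphs

Theorem 3 leaves open the possibility that a particular graph tolerates smaller penalties than its induced subgraphs do. For random graphs of constant density, such as those tested in [6], the difference is asymptotically negligible where local minima are concerned. Let

$$d^*(G)=\sup\big(\{0\}\cup\{d>0:\mathcal L_d(G)\not\subseteq B(G)\}\big).$$

By Corollary 1, $d^*(G)\le\eta(G)$.

**Theorem 7** *Fix $\alpha,\epsilon\in(0,1)$. Let $m=n$, and let each edge be present independently with probability $\alpha$. With probability tending to one as $n\to\infty$,*

$$(2-\epsilon)\log_{1/\alpha}n-2\ \le\ d^*(G)\ \le\ \eta(G)\ <\ 2\log_{1/\alpha}n .$$

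*Proof* See Appendix B. □

With probability tending to one, these graphs contain a star with $(1-o(1))\alpha n$ edges. The threshold $\sqrt{|E^*|}$ of [4] is then at least $(1-o(1))\sqrt{\alpha n}$, which is exponentially larger than the true one.

## 5 Motzkin–Straus formalism

The theorem of Motzkin and Straus [10] expresses the clique number through a quadratic program. The counterpart for bicliques in [6, Sect. 5] maximizes $u^TMv$ over nonnegative unit vectors. Theorem 6 shows that its optimal value is $\sqrt{|E^*|}$ even in the boundary case $d_{ij}=\eta_{ij}$, where the maximizers need not be bicliques.

**Corollary 2** *For all $u,v\ge0$,*

$$\sum_{(i,j)\in E}u_iv_j\ \le\ \sqrt{|E^*|}\,\|u\|_2\|v\|_2+\sum_{(i,j)\notin E}\eta_{ij}\,u_iv_j .\tag{8}$$

*Equality holds for the indicator vectors of a maximum biclique.*

*Proof* Take $d_{ij}=\eta_{ij}$. By homogeneity, we may assume that $u$ and $v$ are unit vectors. If $\sigma=u^TMv$ is positive, Theorem 6 gives $\sigma^2=f(\sigma u,v)\le|E^*|$. The equality case is immediate. □

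By Lemma 5, the coefficient $\eta_{ij}=k$ in (8) cannot be lowered for $G=H_k$.

Weights that depend on local structure have been used before for cliques. Bradač [2] and Malec and Tompkins [9] strengthened Turán's theorem by weighting each edge according to the largest clique containing it. Closer to (8), Hoffman and Pereira [8] characterized the copositive symmetric matrices with unit diagonal and entries in $\{-1,0,1\}$. The graph of the $-1$ entries must be triangle-free, and pairs at distance two in it must have entry $1$. Inequality (8) behaves similarly, since only pairs at distance three are penalized. It applies to all bipartite graphs and also specifies the size of each penalty.

## 6 Conclusion

We have determined the positive penalties for which the rank-one formulation of the maximum-edge biclique problem is exact on a graph and all its induced subgraphs. The only obstruction is a complete bipartite graph with one edge removed. This leads to the threshold $\eta_{ij}$ for the absence of spurious minima, and to $\zeta_{ij}$ for the full correspondence with maximal bicliques. The first threshold also permits rounding without loss and, up to a constant factor, controls the stationary points. The best value of that factor lies between $2$ and $\frac83$ and remains open.

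## Appendix A: Proof of Theorem 5

Write $W=uv^T$, where $(u,v)$ satisfies (1). Restricting to the supports preserves both stationarity and the hypothesis, so we may assume $u,v>0$. Call a vertex *universal* if it is adjacent to every vertex on the other side. Since $M_{ij}\le1$, (1) gives

$$u_i\le\frac{\|v\|_1}{\|v\|_2^2},\qquad v_j\le\frac{\|u\|_1}{\|u\|_2^2},\tag{9}$$

with equality at universal vertices. If $G$ is complete, $u$ and $v$ are constant and $W$ is the all-ones matrix, so there is nothing to prove.

Otherwise, choose a non-edge $(a,b)$ for which $k=\eta_{ab}$ is smallest, and put $t=c(k+1)$. Then $1+d_{ij}\ge t$ for every non-edge. Let $\pi=u/\|u\|_1$ and $\rho=v/\|v\|_1$. For each row $i$,

$$0<(M\rho)_i=1-\sum_{j\notin N(i)}(1+d_{ij})\rho_j ,$$

and similarly for columns. Hence

$$\rho[V_2\setminus N(i)]<\frac1t,\qquad\pi[V_1\setminus N(j)]<\frac1t\qquad\text{for all } i\in V_1,\ j\in V_2.\tag{10}$$

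In particular, each non-universal vertex has weight less than $1/t$ under $\pi$ or $\rho$.

**1. Universal vertices carry a large weight on one side.** Let $I$ and $J$ be the sets of universal rows and columns. We claim that, after transposing if necessary,

$$1-\pi[I]<\frac{2(k+1-|I|)}{t}.\tag{11}$$

Assume first, by symmetry, that $|I|\le|J|$. Since $I\times J$ consists of edges of $G_{ab}$, we have $|I|\le k$.

Suppose that $|N(a)|\le k$. As $J\subseteq N(a)$, we have $|J|\le k$, and (10) gives

$$1-\rho[J]=\rho[V_2\setminus N(a)]+\rho[N(a)\setminus J]<\frac{1+k-|J|}{t}.$$

So (11) holds after transposition.

Suppose instead that $|N(a)|\ge k+1$. Choose $T\subseteq N(a)$ of size $k+1$ containing at least $|I|$ universal columns. Let $S$ be the set of rows adjacent to all of $T\cup\{b\}$. Then $I\subseteq S$. Moreover $S\times T$ consists of edges of $G_{ab}$, so $|S|\le k$. At most $k+2-|I|$ columns of $T\cup\{b\}$ are non-universal, and each row outside $S$ is a non-neighbor of one of them. By (10),

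$$\pi[V_1\setminus S]<\frac{k+2-|I|}{t},\qquad\pi[S\setminus I]\le\frac{k-|I|}{t}.$$

Adding these inequalities proves (11).

**2. The rounding is a biclique.** With $h=|I|$, inequality (11) reads

$$\pi[I]>1-\frac2c+\frac{2h}{t}\ge\frac14+\frac{2h}{t}.\tag{12}$$

Thus $h\ge1$. By the Cauchy–Schwarz and arithmetic–geometric mean inequalities,

$$\|\pi\|_2^2\ge\frac{\pi[I]^2}{h}>\frac1h\left(\frac14+\frac{2h}t\right)^2\ge\frac2t .$$

For $i\notin I$, we have $\pi_i<1/t$, and so (9) gives

$$W_{ij}\le\frac{u_i\|u\|_1}{\|u\|_2^2}=\frac{\pi_i}{\|\pi\|_2^2}<\frac12 .$$

For $i\in I$, we have $W_{ij}=v_j\|v\|_1/\|v\|_2^2$. These rows are identical, and their largest entry is at least one. Therefore $\Phi(W)=\mathbf 1_I\mathbf 1_Q^T$ for some nonempty set $Q$. This is a biclique because the rows in $I$ are universal.

**3. The distance bound.** Let

$$\mu=\frac{\|u\|_2^2\|v\|_2^2}{\|u\|_1\|v\|_1}=\sum_i\pi_i\,\frac{u_i\|v\|_2^2}{\|v\|_1}.$$

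The equality case of (9), together with (12), gives $\mu\ge\pi[I]>1-2/c$. By (9), the numbers $z_{ij}=\mu W_{ij}$ lie in $[0,1]$. Their sum is $\|W\|_F^2$. Now

$$\begin{aligned}(W_{ij}-\Phi(W)_{ij})^2&=\min\left(W_{ij}^2,(1-W_{ij})^2\right)\\&\le(1-z_{ij})W_{ij}^2+z_{ij}(1-W_{ij})^2=(1-2\mu)W_{ij}^2+z_{ij}.\end{aligned}$$

Summing over all entries yields

$$\|W-\Phi(W)\|_F^2\le2(1-\mu)\|W\|_F^2\le\frac4c\|W\|_F^2 .\qquad\square$$

## Appendix B: Proof of Theorem 7

For $\ell=\lceil2\log_{1/\alpha}n\rceil$, the expected number of copies of $K_{\ell,\ell}$ is at most

$$\frac{n^{2\ell}\alpha^{\ell^2}}{(\ell!)^2}\le\frac1{(\ell!)^2}\longrightarrow0 .$$

Hence $\eta(G)\le\ell-1$ with probability tending to one. This proves the upper bound.

For the lower bound, let $s=\lfloor(2-\epsilon)\log_{1/\alpha}n\rfloor$ and $k=s-1$. The *core* of $H_k$ is the $K_{k,k}$ left after deleting both ends of the non-edge. Call an induced copy of $H_k$ *good* if every vertex outside the copy has a non-neighbor on the opposite side of its core.

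A good copy yields a spurious local minimum for $d=k$. Indeed, place the solution of Lemma 5 on the copy and extend it by zeros. For a row $i$ outside the copy, $(Mv)_i$ is at most a positive multiple of $\xi+(k-1)-k<0$. The same holds for columns. By Lemma 2(b), this point is a local minimum of $\mathrm{R1N}_k(G)$, and it is not a biclique. Hence $d^*(G)\ge k$, and it remains to find a good copy.

Let $X$ count the labeled induced embeddings of $H_k$ that send rows to rows. Each candidate pair of injections succeeds with probability $\omega=\alpha^{s^2-1}(1-\alpha)$. Consider two candidates whose images share $a$ rows and $b$ columns. If $ab=0$, their successes are independent. Otherwise, the pattern that either one prescribes on the shared pairs has at most one non-edge. Both then succeed with probability at most $\omega^2\alpha^{-ab}/(1-\alpha)$.

The proportion of pairs of candidates with this overlap is at most $(s^2/n)^{a+b}$. Since $ab\le s(a+b)/2$,

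$$\frac{\mathbb E X^2}{(\mathbb EX)^2}\le1+\frac1{1-\alpha}\sum_{a,b=1}^{s}\left(\frac{s^2\alpha^{-s/2}}{n}\right)^{a+b}.$$

The right-hand side tends to one, because $s^2\alpha^{-s/2}/n\le s^2n^{-\epsilon/2}\to0$. By Chebyshev's inequality, $X\ge\frac12\mathbb EX$ with probability tending to one.

Given that a candidate succeeds, its image fails to be good with probability at most $2n\alpha^k=\mathcal O(n^{\epsilon-1})$. By Markov's inequality, with probability tending to one there are fewer than $\frac12\mathbb EX$ embeddings whose image is not good. A good copy therefore exists with probability tending to one. □
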